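# Locally Private Independence Testing without Learning the Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Sheffet's theorem on independence testing under randomized response. The original tester discards rare types, learns the marginals in $\chi^2$-divergence, and calls a tolerant identity tester. Ours compares two inner products, which check whether two independent users can exchange features without changing their joint distribution. Its analysis uses Chebyshev's inequality and the singular value decomposition. The proof also strengthens the theorem: over $T$ types, with privacy parameter $\epsilon\le1$ and distance $\alpha\le 1/4$, the sample complexity is $\Theta(T^{5/2}/(\alpha^2\epsilon^2))$, whatever the number and sizes of the features.

## 1 Introduction

In the local model of differential privacy, every user randomizes her own datum, and the analyst must test hypotheses about the population from the noisy reports alone. Sheffet [She18] gave sample complexity bounds in this model. His central theorem concerns testing whether several features are independent when the reports come from randomized response. We prove that theorem from scratch.

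### 1.1 Background: Randomized Response as a Signaling Scheme

Each of $n$ users has a *type* in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. There are $d\ge2$ features, of sizes $T_j=|\mathcal X_j|\ge 2$, and $T=|\mathcal X|$. The types are drawn iid from an unknown distribution $p$. Set

$$\rho=\frac1{T-1+e^\epsilon},\qquad \gamma=\frac{e^\epsilon-1}{T-1+e^\epsilon}.$$

Under *randomized response* [War65], a user's *signal* equals her type with probability $\rho+\gamma$, and equals each other type with probability $\rho$. The signals are therefore iid with distribution $\rho\mathbf 1+\gamma p$.

Let $H_0$ be the set of product distributions. Let $H_1$ be the set of distributions at total variation distance at least $\alpha$ from every member of $H_0$. Theorem 6 of [She18] states that, for $\epsilon<1$,

$$\tilde O\left(\frac{T^2}{\alpha^2\epsilon^2}\Big(d^2\max_j T_j^2+\sqrt T\Big)\right)$$

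signals suffice to distinguish $H_0$ from $H_1$, and that $o(T^{5/2}/(\alpha^2\epsilon^2))$ signals do not.

### 1.2 Our Contribution and Organization

Most of the original proof is spent on estimating the marginals. It removes rare values of each feature and controls the lost mass. It then invokes a $\chi^2$ guarantee for the add-1 estimator, inverts the noise, and tensorizes the divergence. Finally it calls the $\chi^2$-tolerant tester of Acharya, Daskalakis and Kamath [ADK15].

We need none of these steps. If $p$ is a product distribution, then $p\otimes p$ is unchanged when any feature is exchanged between the two copies. This is a *linear* condition on $p\otimes p$, and it is the same condition for all $p\in H_0$. So there is nothing to learn, and it is enough to estimate the length of one fixed projection of $p\otimes p$.

Section 3 carries this out for any scheme that yields unbiased estimates of $p$. Section 3.1 specializes to randomized response and proves the lower bound directly. The result, Theorem 5, has neither the term $d^2\max_jT_j^2$ nor the logarithmic factors. For two features of equal size, for example, the dependence on $T$ drops from $T^3$ to the optimal $T^{5/2}$. Section 4 applies the same tester to the non-symmetric scheme studied in [She18].

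### 1.3 Related Work

Gaboardi and Rogers [GR18] study locally private $\chi^2$-tests through their asymptotic distributions. Acharya et al. [ACFT19, ACF+21] give optimal testers under other mechanisms. Their independence testers treat two features of equal size, and the private-coin tester again learns the marginals. We know of no proof of Sheffet's $d$-feature theorem other than the original.

Our projection is that of the quantum *product test*, analyzed by Harrow and Montanaro [HM13]. Soleimanifar and Wright [SW22] introduced its analysis by induction on a singular value decomposition, and Beckey, Jeronimo and Wu [BJW26] made that induction sharp. Claim 4 below is the upper bound in Corollary 1.2 of [BJW26]. We prove it in full by running their induction directly on the bound we need, which avoids their auxiliary optimization problem. To our knowledge, applying this projection to noisy estimates of a probability vector is new.

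The other tools are standard. Unbiased estimation of a squared norm underlies $L_2$-testers such as [CDVV14]. Fourth-order statistics for independence appear, for example, in [BKS21], where they estimate the distance to the product of the marginals. Our lower bound is Paninski's second-moment argument [Pan08], on which [She18] also relies. We apply it to checkerboard perturbations, a familiar device for independence testing (compare the reduction in [ACF+21]).

## 2 Preliminaries, Notation and Background

**Notation.** Throughout, $\alpha,\epsilon\in(0,1]$ and

$$\delta=\alpha^2/T .$$

We view distributions as vectors in $\mathbb R^{\mathcal X}=\mathbb R^{\mathcal X_1}\otimes\dots\otimes\mathbb R^{\mathcal X_d}$, with standard basis $\{e_x\}$ and all-ones vector $\mathbf 1$. A *product vector* is any $w_1\otimes\dots\otimes w_d$ with $w_j\in\mathbb R^{\mathcal X_j}$.

**Distances and norms.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$. By Cauchy–Schwarz, $\|v\|_1\le\sqrt T\|v\|$ on $\mathbb R^{\mathcal X}$. A $T\times T$ matrix with $0\preceq\Sigma\preceq cI$ satisfies $\|\Sigma\|_F\le c\sqrt T$.

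**Hypothesis testing.** An *independence tester* accepts with probability at least $2/3$ for every $p\in H_0$, and rejects with probability at least $2/3$ for every $p\in H_1$.

**Miscellaneous.** We use one concentration bound.

**Proposition 1.** *Let $u,v$ be independent random vectors, each with mean $\mu$ and covariance $C$, where $\|C\|_F\le s$. With probability at least $5/6$,*

$$\big|\langle u,v\rangle-\|\mu\|^2\big|\le\tfrac12\|\mu\|^2+12s .$$

*Proof.* Write $u=\mu+a$ and $v=\mu+b$. Then $\langle u,v\rangle-\|\mu\|^2=\langle\mu,a\rangle+\langle\mu,b\rangle+\langle a,b\rangle$. The three terms have mean zero and are pairwise uncorrelated, so the variance of their sum is

$$2\mu^{\mathsf T}C\mu+\|C\|_F^2\le 2s\|\mu\|^2+s^2\le\tfrac16\big(\tfrac12\|\mu\|^2+12s\big)^2 .$$

Apply Chebyshev's inequality. ∎

## 3 Symmetric Signaling Scheme

In a symmetric scheme all users apply the same mechanism, so disjoint batches of equal size give iid estimates of $p$. We first show that four such estimates suffice.

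**Theorem 2.** *There is an independence tester whose input is four iid random vectors $\theta_1,\dots,\theta_4$ with mean $p$ and with covariance $\Sigma$ satisfying $\|\Sigma\|_F\le\delta/1000$.*

The coordinates of $\mathbb R^{\mathcal X}\otimes\mathbb R^{\mathcal X}$ are indexed by pairs of types $(x,x')$. Let $S_j$ be the permutation of coordinates that exchanges $x_j$ with $x'_j$, and set

$$\Pi=\prod_{j=1}^d\frac{I+S_j}2,\qquad Q=I-\Pi .$$

The $S_j$ are commuting symmetric involutions. Hence $\Pi$ and $Q$ are orthogonal projections, and $\Pi S_j=\Pi$. Since $S_1\cdots S_d$ exchanges the two copies entirely,

$$\Pi(u\otimes v)=\Pi(v\otimes u)\qquad\text{for all }u,v.\tag{1}$$

The tester has two steps.

1. Compute $N=\langle\theta_1,\theta_2\rangle$ and $Z=\langle Q(\theta_1\otimes\theta_2),\,Q(\theta_3\otimes\theta_4)\rangle$.
2. If $Z\le\delta N/10$, `accept`. Otherwise, `reject`.

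Applying the factors of $\Pi$ one at a time, this takes $O(dT^2)$ arithmetic operations. Correctness rests on the following lemma, which we prove right after the theorem.

**Lemma 3.** *Let $R=\|Q(p\otimes p)\|^2$. If $p\in H_0$ then $R=0$. If $p\in H_1$ then $R\ge\frac12\delta\|p\|^2$.*

*Proof of Theorem 2.* Put $m=\|p\|^2$ and $s=\delta/1000$, and note that $m\ge1/T\ge\delta$. By independence, $\theta_1\otimes\theta_2$ has mean $p\otimes p$ and covariance

$$(pp^{\mathsf T}+\Sigma)^{\otimes2}-(pp^{\mathsf T})^{\otimes2}=pp^{\mathsf T}\otimes\Sigma+\Sigma\otimes pp^{\mathsf T}+\Sigma\otimes\Sigma .$$

This matrix has Frobenius norm at most $2ms+s^2\le3ms$, and multiplying it on both sides by the projection $Q$ does not increase that norm. Apply Proposition 1 once to $N$ and once to $Z$. By a union bound, with probability at least $2/3$,

$$0.4\,m\le N\le1.6\,m\qquad\text{and}\qquad|Z-R|\le\tfrac12R+0.036\,\delta m .$$

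On this event we use Lemma 3. If $p\in H_0$, then $Z\le0.036\,\delta m<\delta N/10$. If $p\in H_1$, then $Z\ge(0.25-0.036)\,\delta m>\delta N/10$. ∎

To prove Lemma 3, let $\omega(v)$ denote the maximum of $\langle v,w\rangle^2$ over product vectors $w$ of unit length.

**Claim 4** ([BJW26]). *For any number $d\ge1$ of features and any $v\in\mathbb R^{\mathcal X}$,*

$$\|\Pi(v\otimes v)\|^2\le\tfrac12\|v\|^4+\tfrac12\|v\|^2\omega(v).$$

*Proof.* We induct on $d$. If $d=1$, then $\omega(v)=\|v\|^2$ and both sides equal $\|v\|^4$.

For $d>1$, the singular value decomposition gives $v=\sum_ia_i\otimes v_i$, where the $a_i\in\mathbb R^{\mathcal X_1}$ are orthonormal and the $v_i$ are pairwise orthogonal. Put $\lambda_i=\|v_i\|^2$, so that $\sum_i\lambda_i=\|v\|^2$. Since $\langle v_i,w\rangle=\langle v,a_i\otimes w\rangle$, we have $\omega(v_i)\le\omega(v)$.

Let $\Pi'$ be the analogue of $\Pi$ for features $2,\dots,d$. Omitting the projection $(I+S_1)/2$ cannot decrease the norm, so

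$$\|\Pi(v\otimes v)\|^2\le\Big\|\sum_{i,l}(a_i\otimes a_l)\otimes\Pi'(v_i\otimes v_l)\Big\|^2=\sum_{i,l}\|\Pi'(v_i\otimes v_l)\|^2 .$$

By induction, a term with $i=l$ is at most $\frac12\lambda_i^2+\frac12\lambda_i\omega(v)$. By (1) and the orthogonality of $v_i$ and $v_l$, a term with $i\ne l$ is at most

$$\big\|\tfrac12(v_i\otimes v_l+v_l\otimes v_i)\big\|^2=\tfrac12\lambda_i\lambda_l .$$

Summing over $i,l$ gives the claim. ∎

*Proof of Lemma 3.* If $p\in H_0$, every $S_j$ fixes $p\otimes p$, so $R=0$.

Let $p\in H_1$. Let $w$ be the projection of $p$ onto the line spanned by a product vector attaining $\omega(p)$. By Claim 4 and Pythagoras,

$$R=\|p\|^4-\|\Pi(p\otimes p)\|^2\ge\tfrac12\|p\|^2\big(\|p\|^2-\omega(p)\big)=\tfrac12\|p\|^2\,\|p-w\|^2 .$$

The entrywise absolute value of the product vector $w$ equals $tq$ for some $t\ge0$ and $q\in H_0$. Comparing sums of coordinates gives $|1-t|\le\|p-tq\|_1$, and $p\ge0$ gives $\|p-tq\|_1\le\|p-w\|_1$. Therefore

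$$2\alpha\le\|p-q\|_1\le\|p-tq\|_1+|1-t|\le2\|p-w\|_1\le2\sqrt T\,\|p-w\| ,$$

so $\|p-w\|^2\ge\delta$. ∎

### 3.1 Hypothesis Testing under Randomized Response

**Independence Testing.** We now obtain Theorem 6 of [She18], with matching bounds.

**Theorem 5.** *Under randomized response there is an independence tester whenever $n\ge25000\,T^{5/2}/(\alpha^2\epsilon^2)$. For $\alpha\le1/4$, there is none when $n\le T^{5/2}/(1000\,\alpha^2\epsilon^2)$.*

The lower bound needs some constant cap on $\alpha$, which [She18] leaves implicit. For example, if $d=2$ and $T_1=2$, then conditioning on the likelier value of the first feature turns any $p$ into a product distribution within distance $1/2$. In that case $H_1$ is empty for $\alpha>1/2$.

*Proof of the upper bound.* Form four disjoint batches of $k=\lfloor n/4\rfloor$ signals. From a batch $y_1,\dots,y_k$ compute

$$\theta=\frac1\gamma\Big(\frac1k\sum_{i=1}^ke_{y_i}-\rho\mathbf 1\Big).$$

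The signals have distribution $r=\rho\mathbf 1+\gamma p$, so $\theta$ has mean $p$ and covariance

$$\Sigma=\frac{\mathrm{diag}(r)-rr^{\mathsf T}}{k\gamma^2}\preceq\frac{\rho+\gamma}{k\gamma^2}\,I=\frac{e^\epsilon(T-1+e^\epsilon)}{k(e^\epsilon-1)^2}\,I\preceq\frac{6T}{k\epsilon^2}\,I .$$

Thus $\|\Sigma\|_F\le6T^{3/2}/(k\epsilon^2)\le\delta/1000$, and Theorem 2 applies. ∎

*Proof of the lower bound.* Pair up the values of feature 1, and likewise those of feature 2, leaving one value out if their number is odd. A *block* is a $2\times2$ set of types given by one pair from each of these two features and one value of every other feature. The blocks are disjoint, and their number is

$$B=\lfloor T_1/2\rfloor\lfloor T_2/2\rfloor\,T_3\cdots T_d\ge T/9 .$$

Their union is a product set, so the uniform distribution $p_0$ on it lies in $H_0$. Let $h_b$ equal $\left(\begin{smallmatrix}+1&-1\\-1&+1\end{smallmatrix}\right)$ on block $b$ and zero elsewhere. For $\sigma\in\{\pm1\}^B$ define

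$$p_\sigma=p_0+\frac\alpha B\sum_b\sigma_bh_b .$$

This is a distribution because $\alpha\le1/4$.

We first check that every $p_\sigma$ lies in $H_1$. Fix $q\in H_0$ and a block. The perturbation raises two cells of the block and lowers the other two. As $q$ is a product distribution, its values on the two raised cells have the same product as its values on the two lowered cells. Hence $q(x)\le q(x')$ for some raised cell $x$ and lowered cell $x'$, and

$$|p_\sigma(x)-q(x)|+|p_\sigma(x')-q(x')|\ge p_\sigma(x)-p_\sigma(x')=2\alpha/B .$$

Summing over the blocks gives $d_{\rm TV}(p_\sigma,q)\ge\alpha$.

Next let $r_0$ and $r_\sigma$ be the signal distributions of $p_0$ and $p_\sigma$. On the blocks, $r_0$ has the constant value $c=\rho+\gamma/(4B)\ge\rho+\gamma/T=1/T$. Since $r_\sigma-r_0=\frac{\gamma\alpha}B\sum_b\sigma_bh_b$ sums to zero, for all $\sigma,\tau$ we have

$$\sum_x\frac{r_\sigma(x)r_\tau(x)}{r_0(x)}=1+\kappa\langle\sigma,\tau\rangle,\qquad\text{where }\kappa=\frac{4\gamma^2\alpha^2}{B^2c}.$$

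In particular $1+\kappa\langle\sigma,\tau\rangle\ge0$. From $\gamma\le2\epsilon/T$, $B\ge T/9$ and $c\ge1/T$ we get

$$n\kappa\sqrt B\le432\,n\alpha^2\epsilon^2/T^{5/2}\le\tfrac12 .$$

Let $P_0=r_0^{\otimes n}$ and $P_1=\mathrm E_\sigma[r_\sigma^{\otimes n}]$, with $\sigma$ uniform. If $\tau$ is an independent copy of $\sigma$, then

$$\sum_{y\in\mathcal X^n}\frac{P_1(y)^2}{P_0(y)}=\mathrm E\big[(1+\kappa\langle\sigma,\tau\rangle)^n\big]\le\mathrm E\big[e^{n\kappa\langle\sigma,\tau\rangle}\big]=\cosh(n\kappa)^B\le e^{n^2\kappa^2B/2}\le e^{1/8}.$$

By Cauchy–Schwarz, $d_{\rm TV}(P_0,P_1)\le\frac12\sqrt{e^{1/8}-1}<\frac13$. A tester would accept with probability at least $2/3$ under $P_0$ and at most $1/3$ under $P_1$, which is impossible. ∎

**Identity Testing.** The same estimates recover the worst-case identity-testing bound of [She18, Corollary 5]. Given a reference distribution $q$, accept if and only if $\langle\theta_1-q,\theta_2-q\rangle\le\delta$. If $d_{\rm TV}(p,q)\ge\alpha$, then $\|p-q\|^2\ge4\delta$. So by Proposition 1, with probability at least $5/6$, the statistic is at most $0.012\,\delta$ when $p=q$ and at least $1.988\,\delta$ when $p$ is $\alpha$-far from $q$. The lower bound above applies with $q=p_0$.

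## 4 Non-Symmetric Signaling Schemes

In the scheme of Bassily et al. [BNST17], as used in [She18], user $i$ is assigned an independent, public, uniformly random vector $f_i\in\{\pm1\}^{\mathcal X}$. If her type is $x_i$, she sends $y_i=f_i(x_i)$ with probability $\frac12+\eta$ and $y_i=-f_i(x_i)$ otherwise, where $2\eta=\tanh(\epsilon/2)$. Theorem 12 of [She18] tests independence in this scheme with $O\big(T(T+d^2\sum_jT_j)/(\alpha^2\epsilon^2)\big)$ signals. Our tester needs fewer.

**Corollary 6.** *In this scheme there is an independence tester using $O(T^{3/2}/(\alpha^2\epsilon^2))$ signals.*

*Proof.* The vectors $z_i=y_if_i/(2\eta)$ are iid. Since $\mathrm E[y_i\mid f_i,x_i]=2\eta f_i(x_i)$ and $\mathrm E[f_if_i^{\mathsf T}]=I$, we have $\mathrm E[z_i]=p$ and $\mathrm E[z_iz_i^{\mathsf T}]=I/(4\eta^2)$. An average of $k$ of them therefore has mean $p$ and $\|\Sigma\|_F\le\sqrt T/(4\eta^2k)$. As $\eta=\Theta(\epsilon)$, Theorem 2 applies to four batches of size $k=O(T^{3/2}/(\alpha^2\epsilon^2))$. ∎

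**Open Problem.** Our tester works with vectors of length $T^2$. Can the sample complexity of Theorem 5 be attained, for all feature sizes, in time nearly linear in $T$ once the signals have been counted?
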